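# A short proof of the sensitivity theorem for separable traffic equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of the sensitivity theorem of Josefsson and Patriksson for traffic equilibria with separable, continuously differentiable and strictly monotone link cost, demand and inverse demand functions. The theorem has two parts. First, every solution to the linearized equilibrium problem yields the directional derivative of the equilibrium travel costs, even if that solution is not unique. Second, if the cost and demand functions have non-zero slopes at equilibrium, the linearized problem has exactly one solution, and it is the directional derivative of the link flows and demands. Both parts follow from one inequality, proved in a few lines by comparing signs. No implicit function theorem or stability theory for variational inequalities is used.

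The first part presupposes that the linearized problem has a solution. A two-link example shows that equilibrium costs can otherwise fail to be directionally differentiable.

## Introduction and contributions

The sensitivity analysis of a traffic equilibrium asks how fast flows and costs respond to a change in a toll, a capacity or a demand parameter. For separable models, Josefsson and Patriksson (2007, Theorem 2) answer this question through a convex quadratic program, the *sensitivity problem*. Their theorem covers link costs whose slope vanishes at equilibrium, as the common Bureau of Public Roads (BPR) functions do on unused links. The sensitivity problem may then have many solutions, but the theorem says that each of them gives the correct derivative of the costs.

The original proof invokes a theorem of Burke and Ferris (1991) on the solution sets of convex programs and a theorem of Dontchev and Rockafellar (2001) on parameterized variational inclusions. The latter requires the sensitivity problem to have a unique solution, so the argument does not reach the case just described (see Section 5).

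The proof given here covers that case and needs neither theorem. A short step along a solution to the sensitivity problem gives flows and costs that satisfy Wardrop's conditions exactly, and satisfy the cost functions up to an error of smaller order than the step. A sign argument shows that the network amplifies such an error in the costs by at most a constant factor. This identifies the derivative of the costs. Where a slope is positive, the derivative of the flow follows in one variable.

We also settle the scope of the theorem. Its first part is a statement about a solution to the sensitivity problem, and we prove it for every solution. The abstract of the original paper makes the broader claim that equilibrium costs and demands are always directionally differentiable. The result on costs has been quoted in that form by Wu and Möhring (2020) and by Cominetti, Dose, and Scarsini (2024). Section 4.2 shows that the broader claim is false.

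## 1 The traffic model

Consider a network with links $l\in\mathcal L$, origin–destination (OD) pairs $k\in\mathcal C$, and a finite set $\mathcal R$ of routes, at least one for each pair. Let $\Lambda$ be the link–route incidence matrix and $\Gamma$ the route–OD pair incidence matrix. A route flow $h\ge0$ induces link flows $v=\Lambda h$ and demands $d=\Gamma^{\mathrm T}h$.

Given a parameter $\rho\in\mathbb R^m$, link $l$ has cost $t_l(\rho,v_l)$, and pair $k$ has demand $g_k(\rho,\pi_k)$ at OD travel cost $\pi_k$. The equilibrium conditions are

$$0\le h\perp \Lambda^{\mathrm T}t(\rho,\Lambda h)-\Gamma\pi\ge0,\qquad \Gamma^{\mathrm T}h=g(\rho,\pi),\tag{1}$$

where $\perp$ denotes orthogonality. We keep the hypotheses of the original theorem throughout.

**Assumption 1** (cost and demand functions).

(a) Each $t_l$ is continuously differentiable on $\mathbb R^m\times\mathbb R_+$, and $t_l(\rho,\cdot)$ is strictly increasing.

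(b) Each $g_k$ is continuously differentiable on $\mathbb R^m\times\mathbb R$, non-negative and bounded above, and $g_k(\rho,\cdot)$ is strictly decreasing. Its inverse $\xi_k$ with respect to the second argument is continuously differentiable. □

The domain of $\xi_k$ is open, since inequalities $g_k(\rho,\alpha)>d_k>g_k(\rho,\beta)$ survive small changes in $(\rho,d_k)$.

To treat links and OD pairs alike, write

$$x=\begin{pmatrix}v\\ d\end{pmatrix},\qquad A=\begin{pmatrix}\Lambda\\ \Gamma^{\mathrm T}\end{pmatrix},\qquad f(\rho,x)=\begin{pmatrix}t(\rho,v)\\ -\xi(\rho,d)\end{pmatrix}.$$

For fixed $\rho$, each $f_i$ is a strictly increasing function of $x_i$ alone, defined on an interval. Call $(x,y)$ a *Wardrop pair* if, for some $h$,

$$x=Ah,\qquad 0\le h\perp A^{\mathrm T}y\ge0.\tag{2}$$

This definition does not involve $f$. By (1), $x$ is an equilibrium at $\rho$ exactly when $(x,f(\rho,x))$ is a Wardrop pair. These are also the optimality conditions for the convex program of Beckmann, McGuire, and Winsten (1956): minimize $\phi(Ah)$ over $h\ge0$, where $\phi$ is the sum of primitives of the functions $f_i(\rho,\cdot)$.

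For completeness we recall why an equilibrium exists. Let $M$ exceed the modulus of every route cost at all route flows with $d_k\le\sup g_k(\rho,\cdot)$ for all $k$. Minimize $\phi(Ah)$ over the compact set of $h\ge0$ with $g_k(\rho,M)\le d_k\le g_k(\rho,-M)$ for all $k$. At a lower bound $\xi_k=M$, so adding flow to pair $k$ lowers $\phi$. At an upper bound $\xi_k=-M$, so removing flow lowers $\phi$. The added bounds are therefore inactive at a minimizer, which is an equilibrium.

## 2 The basis for the proof

The following estimate says that a Wardrop pair which nearly fits the cost functions has nearly the equilibrium costs, however flat those functions are. Throughout, $\|\cdot\|$ is the $\ell_1$ norm, and the sign of a number is one of $+$, $-$, $0$.

**Lemma 2** (an error bound for costs). *There is a constant $\kappa$, depending only on $A$, with the following property. If $x$ is an equilibrium at $\rho$, and $(\tilde x,\tilde y)$ is a Wardrop pair for which $f(\rho,\tilde x)$ is defined, then*

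$$\|f(\rho,x)-f(\rho,\tilde x)\|\le\kappa\,\|\tilde y-f(\rho,\tilde x)\|.\tag{3}$$

*Proof.* Sort the vectors $\delta\in\mathbb R^{|\mathcal R|}$ into finitely many classes by the signs of the entries of $\delta$ and $A\delta$. Fix a representative $\bar\delta$ of each class, scaled by a positive factor so that the non-zero entries of $A\bar\delta$ have modulus at least $1$. Let $\kappa$ be the largest of the numbers $\|A\bar\delta\|_\infty$.

Put $y=f(\rho,x)$, and let $h$ and $\tilde h$ be route flows for the two pairs, as in (2). By complementarity,

$$(h-\tilde h)_r\,[A^{\mathrm T}(y-\tilde y)]_r=-h_r(A^{\mathrm T}\tilde y)_r-\tilde h_r(A^{\mathrm T}y)_r\le0,\qquad r\in\mathcal R.$$

The products on the left remain non-positive when $h-\tilde h$ is replaced by the representative $\bar\delta$ of its class. Summing over $r$ gives $u^{\mathrm T}y\le u^{\mathrm T}\tilde y$, where $u=A\bar\delta$.

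Each $u_i$ has the sign of $x_i-\tilde x_i$. By strict monotonicity, this is also the sign of $y_i-f_i(\rho,\tilde x_i)$. Hence

$$\|y-f(\rho,\tilde x)\|\le u^{\mathrm T}[y-f(\rho,\tilde x)]\le u^{\mathrm T}[\tilde y-f(\rho,\tilde x)]\le\kappa\,\|\tilde y-f(\rho,\tilde x)\|.\qquad\square$$

The lemma is a nonlinear, sign-constrained relative of a known fact: weighted least-squares projections are bounded uniformly over all positive diagonal weights (Dikin, 1974; Stewart, 1989; Todd, 1990). The idea of obtaining uniformity from sign patterns comes from that literature; see also O'Leary (1990). Related proximity bounds for linear programs, based on sign-conforming vectors, are surveyed by Ekbatani, Natura, and Végh (2021).

## 3 Sensitivity analysis of costs and flows

Fix $\rho^*$ and a direction $\rho'$. Let $h^*$ be any equilibrium route flow at $\rho^*$, and put

$$x^*=Ah^*,\qquad y^*=f(\rho^*,x^*),\qquad c^*=A^{\mathrm T}y^*.$$

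Thus $c_r^*$ is the excess of the cost of route $r$ over its OD travel cost. Let

$$b=\nabla_\rho f(\rho^*,x^*)\rho',\qquad D=\nabla_x f(\rho^*,x^*).$$

The matrix $D$ is diagonal, with entries $D_i\ge0$. The admissible route flow perturbations form the cone

$$H'=\{\,h' \mid h'_r\ge0\text{ if }h_r^*=0;\ \ h'_r=0\text{ if }c_r^*>0\,\}.$$

The sensitivity problem, numbered (18) in the original paper, is to

$$\underset{x'=(v',d')}{\text{minimize}}\ \ \phi'(x'):=b^{\mathrm T}x'+\tfrac12(x')^{\mathrm T}Dx'\qquad\text{subject to }x'\in K:=AH'.\tag{4}$$

A solution $x'$ determines the cost perturbation $y'=b+Dx'$. In components, $y'=(t',-\pi')$ with

$$\begin{aligned}t'&=\nabla_\rho t(\rho^*,v^*)\rho'+\nabla_vt(\rho^*,v^*)v',\\ \pi'&=\nabla_\rho\xi(\rho^*,d^*)\rho'+\nabla_d\xi(\rho^*,d^*)d'.\end{aligned}\tag{5}$$

(Josefsson and Patriksson write $-s'$ and $-\pi'_-$ for these vectors.) Directional derivatives are one-sided, taken along $\rho_\tau:=\rho^*+\tau\rho'$ as $\tau\downarrow0$.

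**Theorem 3** (Josefsson and Patriksson, 2007, Theorem 2). *Under Assumption 1, the equilibrium link flows and demands $x(\rho)$, and the costs $y(\rho)=f(\rho,x(\rho))$, are unique for every $\rho$. For arbitrary $\rho^*$ and $\rho'$, the following hold.*

(a) *For every solution $(v',d')$ to (4), the vectors $t'$ and $\pi'$ in (5) are the directional derivatives of the equilibrium link and OD travel costs at $\rho^*$ along $\rho'$. In particular, they are the same for all solutions.*

(b) *Suppose that $\partial t_l(\rho^*,v_l^*)/\partial v_l>0$ for all $l\in\mathcal L$ and $\partial g_k(\rho^*,\pi_k^*)/\partial\pi_k<0$ for all $k\in\mathcal C$. Then (4) has exactly one solution $(v',d')$, and it is the directional derivative of the equilibrium link flows and demands at $\rho^*$ along $\rho'$.*

*Proof.* If $x$ and $\tilde x$ are equilibria at $\rho$, then (3) with $\tilde y=f(\rho,\tilde x)$ gives $f(\rho,x)=f(\rho,\tilde x)$. So $x=\tilde x$.

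(a) Let $x'=Ah'$ solve (4), with $h'\in H'$, and put $c'=A^{\mathrm T}y'$. This vector is the gradient of $\phi'(A\,\cdot)$ at its minimizer $h'$ over $H'$. Since $H'$ is a product of intervals, each route falls into one of three cases:

- $h_r^*>0$, and $c_r^*=c_r'=0$;
- $c_r^*>0$, and $h_r^*=h_r'=0$;
- $h_r^*=c_r^*=0$, and $0\le h_r'\perp c_r'\ge0$.

In each case $0\le h_r^*+\tau h_r'\perp c_r^*+\tau c_r'\ge0$ for all small $\tau>0$. Therefore

$$(\tilde x,\tilde y):=(x^*+\tau x',\ y^*+\tau y')$$

is a Wardrop pair. For small $\tau$ the value $f(\rho_\tau,\tilde x)$ is defined, and differentiability gives $f(\rho_\tau,\tilde x)=\tilde y+o(\tau)$. Lemma 2 at $\rho_\tau$ now yields

$$y(\rho_\tau)=f(\rho_\tau,\tilde x)+o(\tau)=y^*+\tau y'+o(\tau).\tag{6}$$

So $y'$ is the directional derivative of $y$.

(b) Here every $D_i$ is positive, since $\partial\xi_k/\partial d_k=1/(\partial g_k/\partial\pi_k)$. Thus $\phi'$ is strongly convex, and has exactly one minimizer $x'$ on the polyhedral cone $K$. Define $\tilde x$ as in (a), and fix $i$.

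By continuity, there are $\mu,\eta>0$ such that, for all small $\tau$, the slope of $f_i(\rho_\tau,\cdot)$ is at least $\mu$ on the part of its domain within distance $\eta$ of $\tilde x_i$. This function is increasing, so by (6),

$$\mu\min\{\eta,\ |x_i(\rho_\tau)-\tilde x_i|\}\le|y_i(\rho_\tau)-f_i(\rho_\tau,\tilde x_i)|=o(\tau).$$

Hence $x_i(\rho_\tau)=x_i^*+\tau x_i'+o(\tau)$. □

The last paragraph concerns one coordinate at a time. Whenever (4) has a solution, it therefore gives the derivative of each $x_i$ with $D_i>0$, regardless of the other slopes. This includes every demand, because differentiating $g_k(\rho,\xi_k(\rho,d_k))=d_k$ shows that $\partial\xi_k/\partial d_k\neq0$.

## 4 Two examples

Both examples have parallel links joining one OD pair, with demand

$$g(\pi)=2-2\tanh(\pi-10).$$

Both satisfy Assumption 1. We take $\rho^*=0$ and $\rho'=1$. In both, $\pi^*=10$ and $d^*=2$, where the inverse demand has slope $-1/2$.

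### 4.1 Many solutions to the sensitivity problem

Take three links, with costs

$$t_1=8+\rho+v_1,\qquad t_2=10+v_2^4,\qquad t_3=10+v_3^4.$$

Then $v^*=(2,0,0)$, and (4) is to minimize

$$v_1'+\tfrac12(v_1')^2+\tfrac14(v_1'+v_2'+v_3')^2\qquad\text{subject to }v_2',v_3'\ge0.$$

The solutions are $v'=(-1,\alpha,1-\alpha)$ for $0\le\alpha\le1$. Each gives $t'=0$ and $\pi'=0$, and by Theorem 3(a) these are the cost derivatives.

More generally, *(4) has a solution whenever every link with zero slope at equilibrium is unused and has positive cost.* This covers strictly increasing BPR functions with positive free-flow times.

To see this, let $x'=Ah'$ with $h'\in H'$ and $Dx'=0$. Then $x'$ is supported on links of zero slope. It is non-negative there, since all routes through such links are unused. Also $(y^*)^{\mathrm T}x'=(c^*)^{\mathrm T}h'=0$, and these links have positive cost, so $x'=0$. Thus $(x')^{\mathrm T}Dx'$ is bounded away from zero on the compact set of unit vectors in $K$. It follows that $\phi'$ is coercive on $K$ and attains its minimum.

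### 4.2 No solution, and no cost derivative

Let $\psi(z)=z^3(2+\sin\ln|z|)$, with $\psi(0)=0$. Then $\psi'(0)=0$, and for $z\ne0$,

$$\psi'(z)=z^2(6+3\sin\ln|z|+\cos\ln|z|)>0.$$

So $\psi$ is continuously differentiable and strictly increasing. Take two links, with costs

$$t_1=10+\rho+(v_1-1)^3,\qquad t_2=10+\psi(v_2-1).$$

Then $v^*=(1,1)$. Problem (4) is to minimize $v_1'+\frac14(v_1'+v_2')^2$ over $\mathbb R^2$, and it is unbounded below.

For small $z>0$, put $w=z+2\tanh\psi(z)$. Substitution in (1) shows that

$$v=(1-w,\ 1+z),\qquad \pi=10+\psi(z)$$

is the equilibrium at $\rho=\psi(z)+w^3$. This parameter value is positive and tends to zero with $z$. Since $w=z+O(z^3)$,

$$\frac{\pi-\pi^*}{\rho}=\frac{2+\sin\ln z}{3+\sin\ln z+O(z^2)}.$$

As $z\downarrow0$, this quotient has both $1/2$ and $3/4$ as cluster points. The OD cost therefore has no directional derivative. Neither do the two link costs, which equal it, nor the demand, since $g'(10)\ne0$. Thus Theorem 3(a) cannot be extended to an unconditional statement under Assumption 1.

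## 5 A comparison with earlier proofs

### 5.1 The original argument

Josefsson and Patriksson project out the route flows and append the costs as auxiliary variables. They use Burke and Ferris (1991) to show that the cost perturbation is constant on the solution set of (4). To identify it as a derivative, they cite Dontchev and Rockafellar (2001).

In the form quoted, equation (12) of their paper, that theorem supplies derivatives when the *entire* solution to the linearized problem is unique for every perturbation. It makes no assertion about a unique component of a non-unique solution. It therefore applies to part (b), but not to the network of Section 4.1. We know of no earlier complete proof of part (a).

Our proof runs in the opposite order. It establishes the limit (6) first, and the uniqueness of the cost perturbation follows because a limit is unique.

### 5.2 Other approaches to flow derivatives

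Results of the type in part (b) predate the theorem; see Qiu and Magnanti (1989) and Patriksson and Rockafellar (2003). See also Patriksson (2004), with the comment of Robinson (2006), and Lu (2008). These papers work through the perturbation theory of variational inequalities. They allow non-separable costs, which we do not.

Proofs by the classical implicit function theorem, such as those of Tobin and Friesz (1988) and Cominetti, Dose, and Scarsini (2024, Proposition 3.7), assume positive slopes and a form of strict complementarity. They give neither part of Theorem 3 in full.

Two ingredients of our proof are familiar from the general theory. Treating the linearization error as a perturbation of the problem goes back at least to Robinson (1980). The three-case check in part (a) is the easy direction, for an orthant, of the reduction lemma for polyhedral sets (see Dontchev and Rockafellar, 1996). Lemma 2 replaces the rest of that theory. In particular, the flows need not first be shown to be Lipschitz continuous, or even continuous.

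## Final comments

The usual monotonicity argument tests the equilibrium conditions against the difference of the two flows, and then needs positive slopes to control that difference. With separable costs only the signs of the difference matter, so it can be replaced by one of finitely many fixed vectors. This is why cost derivatives can be found without flow derivatives. The constant $\kappa$ obtained in this way may be large, but the proof needs only that it is finite.
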